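\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\vep}{\varepsilon}

\title{A Triple-Logarithm Law for Catoni-style Confidence Sequences\\ with Non-random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Catoni-style confidence sequence retains the values $x$ for which $\sum_{i\le n}\psi(\lambda_i(X_i-x))$ lies between two thresholds. We determine how narrow it can be for i.i.d.\ data, when $\psi$ is a $1$-Lipschitz Catoni influence function, smooth near the origin, and the weights $\lambda_i\to0$ and the thresholds are non-random but otherwise arbitrary. Under a variance bound $\sigma^2$, the optimal width in the limsup sense is $\sigma\sqrt{\log n\,\log\log\log n/n}$, constant included. Switching among $k$ such statistics on a fixed schedule gains exactly a factor $\sqrt k$, and so never reaches the iterated logarithm rate. We also construct a single finite-variance distribution that forces the same triple-logarithm rate on the associated point estimator, whatever the weights. Finally, we find the exact optimal constant when a moment of order $p\in(2,3]$ is also bounded, and the optimal order of the thresholds when only a moment of order $p\in(1,2)$ is bounded.
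\end{abstract}

\section{Introduction}

An experimenter who inspects the data as they arrive needs error guarantees that survive the decision of when to stop. Confidence sequences give such guarantees~\cite{DR67,HRMS21}. For an i.i.d.\ stream $X_1,X_2,\ldots$ with mean $\mu$, they are intervals $I_n=I_n(X_1,\ldots,X_n)$ such that $\PP(\mu\in I_n\text{ for all }n)\ge1-\alpha$.

For heavy-tailed data, a standard construction applies the influence function $\psi$ of Catoni~\cite{Cat12} with weights $\lambda_i$ and thresholds $a_n\le b_n$:
\begin{equation}\label{eq:I}
I_n=\{x\in\R:\ a_n\le f_n(x)\le b_n\},\qquad f_n(x)=\sum_{i=1}^n\psi\bigl(\lambda_i(X_i-x)\bigr).
\end{equation}
We ask how small the width $W_n=|I_n|$ can be. Write $\Lambda_n=\sum_{i\le n}\lambda_i$ and $V_n=\sum_{i\le n}\lambda_i^2$.

\textbf{Literature.}
Wang and Ramdas~\cite{WR23} introduced~\eqref{eq:I} under a variance bound $\sigma^2$, with thresholds $\pm(\log(2/\alpha)+\sigma^2V_n/2)$. They obtain width $O(\log\log n\sqrt{\log n/n})$ from one weight sequence, and $O(\sqrt{\log\log n/n})$ by stitching together infinitely many statistics. For their thresholds, they note that tuning the weights alone does not give the latter rate, referring to the examples in~\cite[Table 1]{WSR24}. Their Remark 2 asks for iterated logarithm results for the root of $f_n$ under decreasing weights. Such results are known for M-estimators with a fixed loss~\cite{BDS19}.

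The closest work is that of Bhatt, Fang, Li and Samorodnitsky~\cite{BFLS22}, who proposed leaving the thresholds free. For decreasing weights with $V_n\to\infty$ and data with more than two moments, they derive from the law of the iterated logarithm (LIL) a lower bound on the width of
\begin{equation}\label{eq:bfls}
\bigl(2\sqrt2\,\sigma-o(1)\bigr)\frac{\sqrt{V_n\log\log V_n}}{\Lambda_n}.
\end{equation}
This leaves a gap to the upper bound, which has order $V_n/\Lambda_n$. It also leaves open whether better thresholds allow a single statistic to reach the LIL rate. Indeed, for $\lambda_i=i^{-\beta}$ with $0<\beta<1/2$, the bound~\eqref{eq:bfls} has order only $\sqrt{\log\log n/n}$. The lower bounds for arbitrary procedures~\cite{Far64,DH24} have this order too.

Under a moment bound of order $p<2$, the width in~\cite{BFLS22,WR23} is $O(n^{-(p-1)/p}\log n)$, and stitching reduces it to $O((\log\log n/n)^{(p-1)/p})$~\cite{WSCC24}. For $p>2$, a different statistic attains the LIL width $2\sigma\sqrt{2\log\log n/n}$~\cite{RM26}.

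Our results for the family~\eqref{eq:I}, under the assumptions of Sec.~\ref{sec:PF}, are the following. Put
\[
r_n=\sqrt{\frac{\log n\,\log\log\log n}{n}}.
\]
\begin{itemize}
\item We identify a second obstruction besides the LIL, the weak $\ell_p$ norm of the weights. For $p=2$ it decides exactly when the order in~\eqref{eq:bfls} is attainable. For $p<2$ it determines the optimal order of the thresholds.
\item For $p=2$, the least possible value of $\limsup W_n/r_n$ over all weights and valid thresholds is $\sigma$. For a single statistic, this improves the order of both the known lower bound and the known upper bound. With $k$ statistics used on a fixed schedule, the value is $\sigma/\sqrt k$.
\item For one explicit law of variance $\sigma^2$, the root $\widehat\mu_n$ of $f_n$ satisfies $\limsup|\widehat\mu_n-\mu|/r_n\ge\sigma/2$ almost surely, for every weight sequence. The constant is sharp. So the estimator that~\cite{WR23} asks about cannot be guaranteed the LIL rate under finite variance alone.
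\item For $2<p\le3$ the LIL rate returns, with an explicit optimal constant strictly above the classical one.
\end{itemize}
As in~\cite{BFLS22}, the data are i.i.d.\ and the weights and thresholds are non-random. We make no claim about data-dependent weights, mixtures, or intersections of intervals.

\textbf{Organization.}
Sec.~\ref{sec:PF} fixes the setting. Sec.~\ref{sec:TH} studies thresholds for given weights. Secs.~\ref{sec:LB} and~\ref{sec:HM} optimize the weights for $p=2$ and $p>2$. All proofs are in Sec.~\ref{sec:PR}.

\section{Problem Formulation}\label{sec:PF}

An \emph{influence function} is a non-decreasing, $1$-Lipschitz map $\psi:\R\to\R$ that is continuously differentiable near $0$ and satisfies
\begin{equation}\label{eq:env}
-\log(1-x+x^2/2)\le\psi(x)\le\log(1+x+x^2/2).
\end{equation}
Both choices in~\cite{Cat12} qualify. They are the odd functions that equal $\log(1+x+x^2/2)$ and $-\log(1-u+u^2/2)$ for $x\ge0$, where $u=\min(x,1)$. \emph{Weights} are non-random numbers $\lambda_i>0$ with $\lambda_i\to0$, not necessarily monotone. \emph{Thresholds} are non-random numbers $a_n\le b_n$. We allow $(a_n,b_n)=(-\infty,\infty)$, which means that the statistic is not consulted at time $n$.

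For $1<p\le2$, let $\cP_p$ be the class of laws with $\E|X_1-\mu|^p\le v$, where $v>0$. We write $v=\sigma^2$ when $p=2$. For $2<p\le3$, the class $\cP_p$ also requires $\Var X_1\le\sigma^2$, where $0<\sigma^p\le v$. Fix $\alpha\in(0,1)$ and let $S_n=f_n(\mu)$. Thresholds are \emph{valid} for $\cP_p$ if
\[
\PP(a_n\le S_n\le b_n\text{ for all }n)\ge1-\alpha\quad\text{under every law in }\cP_p.
\]

The range of $f_n$ is $n\psi(\R)$ whatever the data, so valid thresholds never give an empty interval. Since $f_n$ is monotone and $\Lambda_n$-Lipschitz, we have, as in~\cite{BFLS22},
\begin{equation}\label{eq:w}
W_n\ge w_n:=\Delta_n/\Lambda_n\quad\text{on every data stream},\qquad\text{where }\Delta_n:=b_n-a_n.
\end{equation}
We abbreviate $\LL_2n=\log\log n$ and $\LL_3n=\log\log\log n$.

\textbf{Objective.} Minimize the asymptotic size of $W_n$ over all weights and all valid thresholds.

\section{Thresholds for Given Weights}\label{sec:TH}

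The thresholds in~\cite{WR23,BFLS22} grow like $\sum_{i\le n}\lambda_i^p$. For i.i.d.\ data, the bias of $S_n$ is governed by the smaller quantity
\[
M_{n,p}=\sup_{t>0}\ t^p\,\#\{i\le n:\lambda_i\ge t\},
\]
the $p$-th power of the weak $\ell_p$ norm. It equals $\max_{i\le n}i\lambda_i^p$ for decreasing weights. Counting functions of weights play a similar role in the weighted strong law of~\cite{JOP65}.

\begin{theorem}\label{thm:TH}
Fix $p\in(1,3]$, an influence function and weights.

(a) If the thresholds are valid for $\cP_p$, there is $c>0$, not depending on $n$, such that
\[
\Delta_n\ge c\max\{M_{n,p},\sqrt{V_n}\}\quad\text{for all large }n.
\]
If also $p\ge2$ and $V_n\to\infty$, then $\limsup\Delta_n/\sqrt{V_n\LL_2V_n}\ge2\sqrt2\,\sigma$.

(b) There is a function $h_\alpha$, given in~\eqref{eq:h}, with $h_\alpha(s)\le(1+o(1))\sqrt{2s\LL_2s}$ as $s\to\infty$, such that the following thresholds are valid for $\cP_p$:
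\[
b_n=-a_n=\begin{cases}
2\log(2/\alpha)+3\bigl(\frac2{2-p}+\frac1{p-1}\bigr)vM_{n,p},&1<p<2,\\[2pt]
h_\alpha(\sigma^2V_n)+4\sigma^2M_{n,2},&p=2,\\[2pt]
h_\alpha(\sigma^2V_n)+v\sum_{i\le n}\lambda_i^p,&2<p\le3.
\end{cases}
\]
\end{theorem}

By Lemma~\ref{lem:width} below, $W_n\sim2b_n/\Lambda_n$ almost surely when this ratio tends to zero. Hence, for $p=2$ and $V_n\to\infty$, the order in~\eqref{eq:bfls} is attainable if and only if $M_{n,2}=O(\sqrt{V_n\LL_2V_n})$. With $o$ in place of $O$, the constant is attained too. This is the case for $\lambda_i=i^{-1/2}$. For $\lambda_i=i^{-\beta}$ with $0<\beta<1/2$, on the other hand, the best width has order $n^{-\beta}$, far above~\eqref{eq:bfls}.

For $p<2$, parts (a) and (b) match in order for every weight sequence. For example, $\lambda_i=i^{-1/p}$ gives $M_{n,p}=1$, and the factor $\log n$ in the width of~\cite{BFLS22} disappears. Here we keep the envelope~\eqref{eq:env}, whereas~\cite{BFLS22} replaces $x^2/2$ by $C_p|x|^p$. Catoni's bounded function satisfies both conditions, with $C_p=1$.

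\textbf{Remark.} The bound~\eqref{eq:bfls} is stated in~\cite{BFLS22} for large $n$, but it should be read as holding for infinitely many $n$. To see this, take $\lambda_i=i^{-1/2}$ and the thresholds in (b) for $p=2$ at level $\alpha/2$. At times $n_1<n_2<\cdots$, replace $b_{n_j}=-a_{n_j}$ by $4\sigma^2+\sigma(2^{j+1}V_{n_j}/\alpha)^{1/2}$. The proof of (b) gives $|\E S_n|\le4\sigma^2$, so the thresholds remain valid by Chebyshev's inequality. If $n_j$ grows fast enough, then $b_{n_j}=o(\sqrt{V_{n_j}\LL_2V_{n_j}})$. This is why we measure widths by upper limits.

\section{Lower Bound for Finite Variance ($p=2$)}\label{sec:LB}

We now optimize the weights, and allow a finite version of stitching. A \emph{$k$-fold sequence} consists of $k$ sequences of the form~\eqref{eq:I} and a non-random partition $A_1,\ldots,A_k$ of the positive integers. Each component has its own influence function, weights and thresholds. At a time $n\in A_l$, the $l$-th interval is reported. The case $k=1$ is~\eqref{eq:I} itself.

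\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $\alpha\in(0,1)$. Every $k$-fold sequence that is a $(1-\alpha)$-confidence sequence for $\cP_2$ satisfies, on every data stream,
\[
\limsup_{n\to\infty}\frac{W_n}{r_n}\ge\frac{\sigma}{\sqrt k}.
\]
For every influence function, there is such a sequence for which equality holds almost surely under every law in $\cP_2$. For $k=1$, one can take $\lambda_i=\sigma^{-1}\sqrt{\log(i+2)/i}$ and the thresholds of Theorem~\ref{thm:TH}(b).
\end{theorem}

These weights exceed $i^{-1/2}$, whereas the choice $(i\log i)^{-1/2}$ in~\cite{WR23} is smaller. The constant is purely asymptotic, since the bias term in our thresholds is negligible only by a factor $\sqrt{\LL_3n}$.

The family $\lambda_i^2\sim(\log i)^\beta/i$, $\beta\ge0$, shows where the answer comes from. Fluctuations alone require width $\sigma\sqrt{2/(1+\beta)}\,r_n$, which favors large $\beta$. But the bias $M_{n,2}\asymp(\log n)^\beta$ dominates once $\beta>1$. The proof must also exclude irregular weights and thresholds. It uses the bias to cap the growth of $V_n$, and a Hardy-type inequality to show that narrow intervals force $V_n$ to grow.

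The next result shows that the loss is already present in the point estimator. Let $Z$ take the value $x_j=\exp(e^j)$ with probability $q_j=j^{-2}x_j^{-2}$ for $j\ge1$, and the value $0$ otherwise. Then $\E Z^2=\pi^2/6$. Let $P^*$ be the law of $Z$ rescaled to have variance $\sigma^2$.

\begin{theorem}\label{thm:est}
Let $\widehat\mu_n$ be a root of $f_n$. Under $P^*$, for every influence function and all weights,
\[
\limsup_{n\to\infty}\frac{|\widehat\mu_n-\mu|}{r_n}\ge\frac\sigma2\quad\text{almost surely}.
\]
For $\lambda_i=\sigma^{-1}\sqrt{\log(i+2)/i}$, this upper limit is almost surely at most $\sigma/2$ under every law in $\cP_2$.
\end{theorem}

Thus even a data-dependent radius around $\widehat\mu_n$ cannot give a confidence sequence for $\cP_2$ with the LIL rate. By the Hartman--Wintner theorem, the sample mean has error $O(\sqrt{\LL_2n/n})$ almost surely under the same law $P^*$.

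\section{The Exact Constant for $p\in(2,3]$}\label{sec:HM}

The lower bound in~\cite{BFLS22} assumes a finite moment of order $2+\vartheta$, with $0<\vartheta\le1$. A known bound on this moment reduces the bias and changes the optimal rate.

\begin{theorem}\label{thm:high}
Let $p=2+\vartheta$ with $0<\vartheta\le1$. For every influence function, all weights and all thresholds valid for $\cP_p$, on every data stream,
\[
\limsup_{n\to\infty}\frac{W_n}{2\sigma\sqrt{2\LL_2n/n}}\ge\frac{1+2\vartheta}{2\sqrt{\vartheta(1+\vartheta)}}.
\]
With $\lambda_i=i^{-1/(2+2\vartheta)}$ and the thresholds of Theorem~\ref{thm:TH}(b), equality holds almost surely under every law in $\cP_p$.
\end{theorem}

The constant does not depend on $\psi$, $\alpha$ or $v$. It equals $\sqrt{9/8}$ at $p=3$ and diverges as $p\downarrow2$.

\section{Proofs of Main Results}\label{sec:PR}

Below, $c$ and $C$ denote positive constants that do not depend on the time indices and may change between occurrences. Put $Y_i=\psi(\lambda_i(X_i-\mu))$, $g(x)=x-\psi(x)$ and $F_r(y)=\min(y,y^r)$. The function $g$ is non-decreasing with $g(0)=0$, and $|\psi(x)|\le\log(1+|x|+x^2/2)\le|x|$. Moreover, for some $c_0>0$,
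\begin{gather}
g(x)=x^3/6+O(x^4)\ \text{ as }x\to0,\qquad c_0F_3(|x|)\le|g(x)|\le F_3(|x|),\qquad |g(x)|\ge|x|/2-2,\label{eq:g}\\
\psi(x)^2\le CF_2(|x|),\qquad|\psi(x)|^3\le Cx^2.\label{eq:psi}
\end{gather}
The expansion follows by expanding both sides of~\eqref{eq:env}. The upper bound on $|g|$ uses $y+\log(1-y+y^2/2)\le y^3/3$ on $[0,1]$. The last bound in~\eqref{eq:g} uses $1+y+y^2/2\le4e^{y/2}$ for $y\ge0$. The remaining bounds follow from the logarithmic bound on $|\psi|$.

We use Kolmogorov's strong law, Ville's inequality, and the following classical results.
\begin{itemize}
\item \emph{Hardy's inequality}~\cite[Theorem 326]{HLP52}: $\sum_{n\le m}(\Lambda_n/n)^2\le4V_m$.
\item \emph{The Berry--Esseen bound}~\cite{Pet95}: a sum of independent variables $U_i$ with total variance $s^2$ is within Kolmogorov distance $Cs^{-3}\sum\E|U_i-\E U_i|^3$ of the normal law with the same mean and variance.
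\item \emph{L\'evy's theorem}~\cite{Lev31}: an almost surely convergent series of independent variables $U_i$ has no atoms if $\prod_i\max_u\PP(U_i=u)=0$.
\end{itemize}

The first lemma limits how often the thresholds can be narrower than the LIL suggests. It adapts the blocking argument for the lower half of the classical LIL.

\begin{lemma}\label{lem:fluct}
Suppose that $\Var X_1=\sigma^2\in(0,\infty)$ and $\PP(a_n\le S_n\le b_n\text{ for all large }n)>0$. Put $z_n=\Delta_n/(2\sigma\sqrt{V_n})$. Then $\liminf z_n>0$. If $V_n\to\infty$, let $T_j=\{n:e^j\le V_n<e^{j+1}\}$ and $\zeta_j=\min_{n\in T_j}z_n$, with $\min\emptyset=\infty$. Then
\begin{equation}\label{eq:series}
\sum_j\exp\{-(1+\vep)\zeta_j^2/2\}<\infty\quad\text{for every }\vep>0.
\end{equation}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:fluct}}:
By dominated convergence, $\psi(\lambda(X_1-\mu))/\lambda\to X_1-\mu$ in $L^2$ as $\lambda\to0$. Hence $\Var Y_i\sim\sigma^2\lambda_i^2$. By~\eqref{eq:psi}, $\E|Y_i-\E Y_i|^3\le C\lambda_i^2$.

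Suppose that $V_n\to\infty$. For large $j$, the set $T_j$ is finite and non-empty. Let $n_j\in T_j$ attain $\zeta_j$. Choose an integer $d$ with $\kappa^2:=1-2e^{1-d}>1/(1+\vep)$, and put $D_j=S_{n_j}-S_{n_{j-d}}$. Since $V_{n_{j-d}}\le e^{1-d}V_{n_j}$, we have $\Var D_j\ge\kappa^2\sigma^2V_{n_j}$ for large $j$. By the Berry--Esseen bound, the probability that $D_j$ lies in any given interval of length $\Delta_{n_j}$ is at most
\[
1-2\overline\Phi(\zeta_j/\kappa)+Ce^{-j/2},
\]
where $\overline\Phi$ is the standard normal tail.

Fix a residue class modulo $d$ and a large $j_0$. The variable $D_j$ is independent of $X_1,\ldots,X_{n_{j-d}}$. Conditioning successively, the probability that $a_{n_j}\le S_{n_j}\le b_{n_j}$ for all $j\ge j_0$ in the class is at most the product of these bounds. This probability is positive when $j_0$ is large enough, so $\sum\overline\Phi(\zeta_j/\kappa)$ converges over each class. Since $\overline\Phi(z/\kappa)\ge ce^{-(1+\vep)z^2/2}$ for $z\ge0$, we obtain~\eqref{eq:series}. In particular, $z_n\to\infty$.

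Suppose instead that $V_n$ is bounded. By~\eqref{eq:g}, $|\E Y_i|\le\sigma^2\lambda_i^2$, so $S_n$ converges almost surely to some $S$. Since $Y_i/\lambda_i$ has a non-degenerate limit law, $\limsup_i\max_u\PP(Y_i=u)<1$. By L\'evy's theorem, $S$ has no atoms. If $\Delta_n\to0$ along a subsequence, then the non-random numbers $a_n$ would converge to $S$ along it with positive probability. This would give $S$ an atom. Hence $\liminf z_n>0$.\hfill$\square$

\medskip
The next lemma is the main step. It says that narrow intervals require growth of $V_n$.

\begin{lemma}\label{lem:budget}
Assume the hypotheses of Lemma~\ref{lem:fluct}, and fix a sufficiently large $n_0$. Let $N\to\infty$ along any subsequence, and let $K=K_N\to\infty$ satisfy $\log(V_N/V_1)\le K\le\log N$. Then
\begin{equation}\label{eq:budget}
\sum_{n=n_0}^N\frac{\sigma^2}{n^2w_n^2}\le(1+o(1))\,\frac{K}{2(1+K/\log N)^2\log K}.
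\end{equation}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:budget}}:
Put $T=\log N$. We first prove the deterministic inequality
\begin{equation}\label{eq:hardy}
\sum_{n\le N}\frac{\Lambda_n^2}{n^2V_n}\le(1+o(1))\frac{4K}{(1+K/T)^2}.
\end{equation}
Let $\lambda(x)=\lambda_{\lceil x\rceil}$, $\Lambda(x)=\int_0^x\lambda$ and $V(x)=\int_0^x\lambda^2$. As functions of $t=\log x\in[0,T]$, define
\[
y=\frac{\Lambda(x)^2}{xV(x)},\qquad\xi=\frac{x\lambda(x)}{\Lambda(x)}.
\]
By Cauchy--Schwarz, $0<y\le1$. Outside finitely many points,
\[
\frac{d}{dt}\log V=\xi^2y,\qquad\frac{dy}{dt}=2\xi y-y-\xi^2y^2.
\]
Let $J=\int_0^Ty\,dt$ and $B=\int_0^T\xi y\,dt$. Integrating the second identity and using Cauchy--Schwarz gives $J\le1+2B-B^2/T$. The first identity gives $\int_0^T\xi^2y\,dt\le K$, and therefore $B\le\sqrt{JK}\le T$. The map $B\mapsto2B-B^2/T$ increases on $[0,T]$, so
\[
J(1+K/T)\le1+2\sqrt{JK}.
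\]
Thus either $J\le1$ or $\sqrt J\le(1+2\sqrt K)/(1+K/T)$. In both cases $J\le(1+o(1))4K/(1+K/T)^2$. To return to sums, note that $J=\int_1^N\Lambda(x)^2/(x^2V(x))\,dx$ and
\[
\int_n^{n+1}\frac{\Lambda(x)^2}{x^2V(x)}\,dx\ge\frac{nV_n}{(n+1)V_{n+1}}\cdot\frac{\Lambda_n^2}{n^2V_n}.
\]
The first factor on the right tends to $1$, and the term $n=N$ in~\eqref{eq:hardy} is at most $1/N$. This proves~\eqref{eq:hardy}.

Next, write
\[
\frac{\sigma^2}{n^2w_n^2}=\frac1{4z_n^2}\cdot\frac{\Lambda_n^2}{n^2V_n},
\]
and choose $n_0$ so that $z_n\ge c$ for $n\ge n_0$. If $V_n$ is bounded, Hardy's inequality shows that the left side of~\eqref{eq:budget} is bounded, which suffices.

Otherwise, fix $\vep\in(0,1)$ and put $u=2\frac{1-\vep}{1+\vep}\log K$. Call the block $T_j$ \emph{low} if $\zeta_j^2<u$. A low block contributes at least $K^{-(1-\vep)}$ to the series~\eqref{eq:series}, so there are $O(K^{1-\vep})$ low blocks. By Hardy's inequality, every block satisfies
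\[
\sum_{n\in T_j}\frac{\Lambda_n^2}{n^2V_n}\le e^{-j}\cdot4e^{j+1}=4e.
\]
The low blocks therefore contribute $O(K^{1-\vep})=o(K/\log K)$ to~\eqref{eq:budget}. On the other blocks $z_n^2\ge u$, so by~\eqref{eq:hardy} they contribute at most $(1+o(1))K/\{u(1+K/T)^2\}$. Letting $\vep\downarrow0$ finishes the proof.\hfill$\square$

\begin{lemma}\label{lem:width}
Suppose that $\E|X_1|^p<\infty$ for some $p>1$ and that $\Lambda_n\to\infty$. Almost surely, there are $\eta_n\to0$ such that
\begin{equation}\label{eq:slope}
f_n(x)-f_n(x')\ge(1-\eta_n)\Lambda_n(x'-x)\quad\text{whenever }\mu-1\le x\le x'\le\mu+1.
\end{equation}
If $b_n=-a_n>0$ and $b_n/\Lambda_n\to0$ along a set of times, then almost surely, along that set, $I_n\subset(\mu-1,\mu+1)$ eventually and $W_n\sim2b_n/\Lambda_n$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:width}}:
By~\eqref{eq:g} and~\eqref{eq:psi}, $\E Y_i=o(\lambda_i)$ and $\Var Y_i\le C\lambda_i$. Since $\sum\lambda_i/\Lambda_i^2<\infty$, Kolmogorov's strong law gives $S_n/\Lambda_n\to0$ almost surely. It also gives, for every integer $R$,
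\[
\frac1{\Lambda_n}\sum_{i\le n}\lambda_i\mathbf 1\{|X_i-\mu|\le R\}\to\PP(|X_1-\mu|\le R)\quad\text{almost surely}.
\]
Fix $\vep>0$. Since $\psi'(0)=1$ and $\psi'$ is continuous near $0$, each summand of $f_n$ with $i$ large and $|X_i-\mu|\le R$ has slope at most $-(1-\vep)\lambda_i$ on $[\mu-1,\mu+1]$. All other summands are non-increasing. Letting $R\to\infty$ and $\vep\downarrow0$ gives~\eqref{eq:slope}.

It follows that $f_n(\mu-1)>b_n$ and $f_n(\mu+1)<-b_n$ eventually along the given times. Then~\eqref{eq:slope} and the Lipschitz bound give $2b_n/\Lambda_n\le W_n\le2b_n/\{(1-\eta_n)\Lambda_n\}$.\hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:TH}}:
For $1<p<r$ and $x>0$,
\begin{equation}\label{eq:layer}
\sum_{i\le n}F_r(\lambda_ix)=\int_0^\infty F_r'(s)\,\#\{i\le n:\lambda_i\ge s/x\}\,ds\le\Bigl(\frac r{r-p}+\frac1{p-1}\Bigr)M_{n,p}\,x^p.
\end{equation}
Because the observations share one law, we can bound $\sum_i\E F_r(\lambda_i|X_i-\mu|)$ by taking $x=|X_1-\mu|$ in~\eqref{eq:layer}.

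\emph{Part (b).} Let $p<2$. The quantity $\sqrt{1\pm x+x^2/2}$ is bounded by both $1\pm x/2+x^2/4$ and $1+|x|$. So~\eqref{eq:env} gives $e^{\pm\psi(x)/2}\le1\pm x/2+\frac32F_2(|x|)$. Hence the two processes
\[
\exp\Bigl\{\pm\tfrac12S_n-\tfrac32\sum_{i\le n}\E F_2(\lambda_i|X_1-\mu|)\Bigr\}
\]
are supermartingales. Ville's inequality and~\eqref{eq:layer} with $r=2$ prove validity.

Let $p\ge2$. For $y=\psi(x)$, we have $e^{|y|}-1-|y|\le e^y+e^{-y}-2\le x^2$ by~\eqref{eq:env}. For $|\theta|\le1$, the exponential series then gives
\[
e^{\theta y}\le1+\theta y+(\theta^2/2+|\theta|^3)x^2.
\]
So $\exp\{\theta(S_n-\E S_n)-(\theta^2/2+|\theta|^3)\sigma^2V_n\}$ is a supermartingale. We take a union bound over a grid of values of $\theta$, as in~\cite{HRMS21,RM26}. The grid affects only the thresholds, and the statistic stays the same. For $j\ge1$, let
\[
\theta_j=e^{-j/\log(j+2)},\qquad\pi_j=\frac{\log2}{\log(j+1)}-\frac{\log2}{\log(j+2)},
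\]
so that $\sum\pi_j=1$. Define
\begin{equation}\label{eq:h}
h_\alpha(s)=\inf_{j\ge1}\Bigl\{\frac1{\theta_j}\log\frac2{\alpha\pi_j}+\Bigl(\frac{\theta_j}2+\theta_j^2\Bigr)s\Bigr\}.
\end{equation}
By Ville's inequality, with probability at least $1-\alpha$ we have $|S_n-\E S_n|\le h_\alpha(\sigma^2V_n)$ for all $n$. Since $\theta_{j+1}/\theta_j\to1$, we can choose $j=j(s)$ with $\theta_j\sim\sqrt{2\LL_2s/s}$. Then $\log(1/\pi_j)\sim\log j\sim\LL_2s$, which gives the stated bound on $h_\alpha$.

Finally, $|\E S_n|\le\sum_{i\le n}\E F_3(\lambda_i|X_1-\mu|)$ by~\eqref{eq:g}. For $p=2$, this is at most $4\sigma^2M_{n,2}$ by~\eqref{eq:layer}. For $2<p\le3$, it is at most $v\sum_{i\le n}\lambda_i^p$, because $F_3(y)\le y^p$.

\emph{Part (a).} The class $\cP_p$ contains a symmetric two-point law, which can be taken to have variance $\sigma^2$ if $p\ge2$. Lemma~\ref{lem:fluct} for this law gives $\Delta_n\ge c\sqrt{V_n}$ for large $n$. If $V_n\to\infty$, then~\eqref{eq:series} forces $(1+\vep)\zeta_j^2\ge2\log j$ for infinitely many $j$. This proves the claim about the upper limit.

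It remains to bound $M_{n,p}$. Let $c_1=v/2$ if $p\le2$, and $c_1=\min(v,\sigma^2)/2$ otherwise. For large $x$, consider the law that puts mass $q=c_1x^{-p}$ at $x$ and the remaining mass at $-qx/(1-q)$. It has mean zero and belongs to $\cP_p$. By~\eqref{eq:g},
\[
-\E Y_i=\E g(\lambda_iX_1)\ge c_0qF_3(\lambda_ix)-8q^3\lambda_i^3x^3.
\]
Let $\bar\lambda=\max_i\lambda_i$. The last term, divided by $qF_3(\lambda_ix)$, is at most $8q^2\max(1,\bar\lambda^2x^2)$. This tends to $0$ as $x\to\infty$, because $p>1$. So there is $x_0$ such that, for all $x\ge x_0$ and all $n$,
\[
-\E S_n\ge\tfrac12c_0c_1\,x^{-p}\,\#\{i\le n:\lambda_i\ge1/x\}.
\]
Given $n$, let $t\le\bar\lambda$ attain the supremum defining $M_{n,p}$, and take $x=\max(1/t,x_0)$. Since $tx\le\max(1,\bar\lambda x_0)$, we get $\E S_n\le-cM_{n,p}$. In the same way, the reflected law gives $\E S_n\ge cM_{n,p}$.

Under either law, Chebyshev's inequality and validity place $\E S_n$ within $\sqrt{\Var S_n/(1-\alpha)}$ of the interval $[a_n,b_n]$. Therefore
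\[
2cM_{n,p}\le\Delta_n+C\sup_{\cP_p}\sqrt{\Var S_n}.
\]
If $p\ge2$, then $\Var S_n\le\sigma^2V_n\le C\Delta_n^2$ for large $n$, and we are done. If $p<2$, then~\eqref{eq:psi} and~\eqref{eq:layer} give $\Var S_n\le CM_{n,p}$. Hence $M_{n,p}\le C(\Delta_n+1)$, and we conclude because $\liminf\Delta_n>0$.\hfill$\square$

\medskip
We record a consequence. The $i$-th largest of $\lambda_1,\ldots,\lambda_n$ is at most $(M_{n,p}/i)^{1/p}$, so $\Lambda_n\le\frac p{p-1}M_{n,p}^{1/p}n^{1-1/p}$. For thresholds valid for $\cP_p$, Theorem~\ref{thm:TH}(a) then gives $\Delta_n=w_n\Lambda_n\le Cw_n\Delta_n^{1/p}n^{1-1/p}$. Thus $\Delta_n\le Cnw_n^{p/(p-1)}$. Since $V_n\le C\Delta_n^2$, we obtain
\begin{equation}\label{eq:cap}
V_n\le Cn^2w_n^{2p/(p-1)}\quad\text{for all large }n.
\end{equation}

\textbf{Proof of Theorem~\ref{thm:main}}:
\emph{Lower bound.} Set the thresholds of the $l$-th component to $(-\infty,\infty)$ outside $A_l$. Each component is then valid for $\cP_2$. Let $w_n$ refer to the component in use at time $n$, and suppose that $w_n\le\gamma r_n$ for all large $n$. By~\eqref{eq:w}, it suffices to show that $\gamma\ge\sigma/\sqrt k$.

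Fix $\vep>0$ and a component $l$ for which $A_l$ is infinite. By~\eqref{eq:cap}, its weights satisfy $V_N\le C(\log N\,\LL_3N)^2$ for large $N\in A_l$. Lemma~\ref{lem:budget}, with $K=2(1+\vep)\LL_2N$, gives
\[
\sum_{n\in A_l,\ n_0\le n\le N}\frac{\sigma^2}{n^2w_n^2}\le(1+\vep+o(1))\frac{\LL_2N}{\LL_3N}
\]
for $N\in A_l$. The bound extends to all $N$ by applying it to the last element of $A_l$ up to $N$, since $\LL_2N/\LL_3N$ is eventually increasing. Components with finite $A_l$ contribute nothing once $n_0$ is large. On the other hand,
\begin{equation}\label{eq:sumr}
\sum_{n=n_0}^N\frac1{n^2r_n^2}\ge\frac1{\LL_3N}\sum_{n=n_0}^N\frac1{n\log n}=(1+o(1))\frac{\LL_2N}{\LL_3N}.
\end{equation}
Summing over $l$ gives $\sigma^2/\gamma^2\le k(1+\vep)$. Now let $\vep\downarrow0$.

\emph{Construction.} For $j\ge0$, let $E_j=\{n:j^2\le\log n<(j+1)^2\}$. Let $A_l$ be the union of the $E_j$ with $j\equiv l\pmod k$. The $l$-th component uses the weights
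\[
\lambda_i=\begin{cases}\sigma^{-1}\sqrt{\log(i+2)/i},&\text{if }j^2-\sqrt j\le\log i<(j+1)^2\text{ for some }j\equiv l\pmod k,\\2^{-i},&\text{otherwise,}\end{cases}
\]
and the thresholds of Theorem~\ref{thm:TH}(b) at level $\alpha/k$. A union bound gives validity. For $k=1$, the second case never occurs.

Let $n\in E_j\subset A_l$ and $j\to\infty$. The first case covers every $i\in[ne^{-\sqrt j},n]$, so $\sigma\Lambda_n\sim2\sqrt{n\log n}$. A completed epoch $E_m\subset A_l$ contributes $(2+o(1))m^3$ to $\sigma^2V_n$, and the short stretch preceding it contributes $O(m^{5/2})$. Hence
\[
\sigma^2V_n\sim\frac{j^4}{2k}\sim\frac{(\log n)^2}{2k}.
\]
Also $\lambda_i\le C\sqrt{\log(n+2)/i}$ for $i\le n$, so $M_{n,2}=O(\log n)$. It follows that $b_n\le(1+o(1))\log n\sqrt{\LL_3n/k}$, and therefore
\begin{equation}\label{eq:attain}
2b_n/\Lambda_n\le(1+o(1))\,\sigma r_n/\sqrt k.
\end{equation}
Lemma~\ref{lem:width} completes the proof.\hfill$\square$

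\medskip
\textbf{Proof of Theorem~\ref{thm:est}}:
\emph{Upper bound.} Use the thresholds of Theorem~\ref{thm:main} with $k=1$. Since $\widehat\mu_n\in I_n$, Lemma~\ref{lem:width} gives $|\widehat\mu_n-\mu|\le(1+o(1))|S_n|/\Lambda_n$ almost surely. With probability at least $1-\alpha$, we have $|S_n|\le b_n$ for all $n$. On this event the upper limit is at most $\sigma/2$, by~\eqref{eq:attain}. The estimator does not depend on $\alpha$, so we may let $\alpha\downarrow0$.

\emph{Lower bound.} By rescaling the data and the weights, we may assume that $X_1$ has the law of $Z$ and $\sigma^2=\Var Z$. Then $0<\mu<1$. Suppose that, for some $\gamma>0$, with positive probability $|\widehat\mu_n-\mu|\le\gamma r_n$ for all large $n$. We show that $\gamma\ge\sigma/2$.

Since $f_n$ is $\Lambda_n$-Lipschitz, on this event $|S_n|\le b_n:=\gamma r_n\Lambda_n$ for all large $n$. So Lemmas~\ref{lem:fluct} and~\ref{lem:budget} apply with $a_n=-b_n$ and $w_n=2\gamma r_n$. Lemma~\ref{lem:fluct} gives $\sqrt{V_n}\le Cb_n$. Since $\PP(|S_n|\le b_n)$ is eventually bounded away from zero, Chebyshev's inequality gives $|\E S_n|\le b_n+C\sqrt{V_n}$. Hence, for large $n$,
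\begin{equation}\label{eq:both}
1+\sqrt{V_n}+|\E S_n|\le Cr_n\Lambda_n.
\end{equation}

Next we bound $-\E Y_i=\E g(\lambda_i(Z-\mu))$ from below. By~\eqref{eq:g}, the atoms $0$ and $x_1$ together contribute
\[
\frac{\lambda_i^3}6\bigl\{q_1(x_1-\mu)^3-\PP(Z=0)\mu^3\bigr\}+O(\lambda_i^4).
\]
This is positive for all $i$ beyond some $i_0$, because $q_1(x_1-1)^3>1$. Every other atom contributes a non-negative amount. So for all $i\ge i_0$ and $j\ge2$,
\[
-\E Y_i\ge q_j\,g(\lambda_ix_j/2)\ge q_j(\lambda_ix_j/4-2).
\]
Sum this over $i\le N$. The indices $i<i_0$ cost only a constant, uniformly in $j$. With~\eqref{eq:both}, we get
\begin{equation}\label{eq:absorb}
q_jx_j\Lambda_N/4\le2q_jN+Cr_N\Lambda_N
\end{equation}
for all large $N$ and all $j\ge2$, where $C$ depends on neither.

Take $N=N_j=\lceil j^6x_j^2\log x_j\rceil$. Then $\log N\sim2e^j$ and
\[
r_N\sim\frac{\sqrt{2\log j}}{j^3x_j}=o(q_jx_j).
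\]
So~\eqref{eq:absorb} gives $\Lambda_N\le9N/x_j$ for large $j$. Substituting this into~\eqref{eq:both},
\[
\sqrt{V_N}\le Cj^3\sqrt{\log j}\,\log x_j=(\log N)^{1+o(1)}.
\]
Lemma~\ref{lem:budget} therefore applies along $(N_j)$ with $K=2(1+\vep)\LL_2N$. Together with~\eqref{eq:sumr}, it gives $\sigma^2/(4\gamma^2)\le1+\vep$ for every $\vep>0$.\hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:high}}:
Put $\rho=\vartheta/(1+\vartheta)$, so that the claimed constant is $(1+\rho)/(2\sqrt\rho)$. Suppose that $w_n\le\gamma\sqrt{\LL_2n/n}$ for all large $n$. By~\eqref{eq:cap}, $V_N\le N^{\rho+o(1)}$. Apply Lemma~\ref{lem:budget} to the uniform law on $\{-\sigma,\sigma\}$, with $K=\rho'\log N$ for any $\rho'\in(\rho,1)$. The left side of~\eqref{eq:budget} is at least $(1+o(1))\sigma^2\gamma^{-2}\log N/\LL_2N$. Hence
\[
\frac{\sigma^2}{\gamma^2}\le\frac{\rho'}{2(1+\rho')^2}.
\]
Letting $\rho'\downarrow\rho$ gives $\gamma\ge2\sqrt2\,\sigma\cdot(1+\rho)/(2\sqrt\rho)$. With~\eqref{eq:w}, this is the lower bound.

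The proposed weights are $\lambda_i=i^{-(1-\rho)/2}$. They satisfy
\[
V_n\sim\frac{n^\rho}\rho,\qquad\Lambda_n\sim\frac{2n^{(1+\rho)/2}}{1+\rho},\qquad\sum_{i\le n}\lambda_i^p=O(n^{\rho/2}).
\]
So $b_n\le(1+o(1))\sigma\sqrt{2n^\rho\LL_2n/\rho}$, and Lemma~\ref{lem:width} gives the matching upper bound.\hfill$\square$

\section{Conclusion}

With i.i.d.\ data and non-random weights, freeing the thresholds improves Catoni-style confidence sequences, and we have found the limit of this improvement. Under a variance bound, the conflict between bias and fluctuation stops a single statistic at width $\sigma\sqrt{\log n\,\log\log\log n/n}$. A fixed schedule of finitely many statistics changes only the constant, so stitching of this kind needs infinitely many statistics to reach the LIL rate. The same barrier holds for the point estimator under one fixed distribution. Whether data-dependent weights can overcome it is not settled here.

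\end{document}
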